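# Sharp Iteration Complexity of a Perturbed Feasible SQCQP Algorithm with Constant Tilting on Smooth Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The perturbed feasible sequential quadratically constrained quadratic programming (SQCQP) algorithm of Tang, Jian and Zheng multiplies its perturbation by $\theta$ each time the search direction has shrunk by a factor $\eta$. We study it with exact Hessians and a constant tilting parameter. The problems are convex programs of arbitrary dimension with Lipschitz Hessians, a Slater point and a bounded level set. For $\theta=\eta^p$, the worst-case number of iterations needed for objective accuracy $\varepsilon$ is $\Theta(\varepsilon^{-\Phi(p)})$, where
$$\Phi(p)=\max\Big\{1,\ \min\Big\{\frac{6p+1}{8},\ \frac54\Big\}\Big\}.$$
Thus the algorithm is worse than the first-order rate $1/\varepsilon$ exactly when $\theta<\eta^{7/6}$. On the corresponding unconstrained class, the same construction gives the complexity $\Theta(\varepsilon^{-(6q+1)/8})$ for Newton's method with Armijo or exact line search, regularized by a fixed multiple of $\|\nabla f\|^q$, $2/3\le q\le 3/2$.

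**Key words** SQCQP, perturbation strategy, convex programming, iteration complexity, lower bound, regularized Newton method

We are concerned with the smooth convex program
$$\min_{x\in R^n} f_0(x)\quad \text{s.t. } f_i(x)\le 0,\ i\in I=\{1,\dots,m\}. \tag{1}$$
Its feasible set is written $F$, its optimal value $f^*$, and the gradients $g_i=\nabla f_i$.

SQCQP methods [2–4] keep the curvature of the constraints in their subproblems, in the hope of outperforming methods that linearize them. Their global analysis usually asks for a uniformly positive definite objective matrix. Following an idea of Liu [5], Tang, Jian and Zheng [1] dispensed with this condition in Jian's feasible method [2] by adding a vanishing multiple of the identity. They proved global convergence and, under further assumptions, superlinear convergence. Neither theorem bounds the number of iterations, and it is natural to ask what global rate the first could be strengthened to give.

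For unconstrained convex functions with Lipschitz Hessians, $O(\varepsilon^{-1/2})$ iterations suffice for cubic regularization [6]. The same holds for regularization by $\|\nabla f\|^{1/2}$ [7], and for powers between $2/3$ and $1$ when the coefficient is searched for [8]. The power $1$ with a search on the step length is older [9,10]. For the method of [10], Reference [7] reports the rate $O(k^{-1/4})$. On the negative side, Cartis, Gould and Toint [11] showed that Newton's method can be essentially as slow as steepest descent on nonconvex functions. Without regularization it can fail even on convex functions [12,13]. To our knowledge, no sharp complexity bound was known for the algorithm of [1], or for the line search methods of [9,10] on this convex class.

In this paper we find the exact exponent for the algorithm of [1] with exact Hessians and constant tilting. It is never below $1$, an exponent already achieved with no Hessians and a fixed perturbation. It exceeds $1$ when $\theta<\eta^{7/6}$ and equals $5/4$ when $\theta\le\eta^{3/2}$. In these slow examples the objective is linear, there is one affine and one nonlinear constraint, and the dimension grows with $1/\varepsilon$. The construction also gives the sharp exponent $7/8$ for regularization by $\|\nabla f\|$ with Armijo or exact line search.

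Prescribing the iterates and then interpolating a function is the approach of [11,13]. We also use a weighted form of the binary-tree factorization of partial sums, known for instance from [14].

## 1 Algorithm

The problem class is described by one constant $L\ge1$. The numbers $n$ and $m$ are arbitrary, and $x^0\in F$ is the starting point.

**Assumption 1** (i) Each $f_i$, $i\in\{0\}\cup I$, is convex with an $L$-Lipschitz Hessian on $R^n$, and $\|g_i(x^0)\|,\|\nabla^2f_i(x^0)\|\le L$. (ii) Every $x\in F$ with $f_0(x)\le f_0(x^0)$ satisfies $\|x-x^0\|\le L$. (iii) There is a point $\hat x$ with $\|\hat x-x^0\|\le L$ and $f_i(\hat x)\le-1/L$, $i\in I$.

Let $G_i^k=\nabla^2f_i(x^k)$ and let $E$ be the identity matrix. After rescaling $z$, the subproblem of [1] at $x^k\in F$ is
$$\begin{aligned}\min_{z,d}\ \ & z+\tfrac12d^T(G_0^k+\mu_kE)d\\ \text{s.t. }\ & g_0(x^k)^Td\le z,\\ & f_i(x^k)+g_i(x^k)^Td+\tfrac12d^TG_i^kd\le\gamma_i\sigma_kz,\quad i\in I,\\ &\tfrac12\sigma_k\|d\|^2\le\bar c\,\sigma_k^{2\tau+1}.\end{aligned}\tag{2}$$
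Here $\mu_k>0$ is the perturbation and $\sigma_k>0$ is the tilting parameter. The constants satisfy $\bar c>0$ and $\tau>1$, and the $\gamma_i$ lie in a fixed compact subinterval of $(0,\infty)$.

Subproblem (2) is convex and strictly feasible, and it becomes strongly convex when $z$ is eliminated. Hence it has a unique solution $(z_k,d^k)$. This solution is characterized by feasibility and the existence of nonnegative complementary multipliers $u_0,u_i,v_k$ with
$$(G_0^k+\tilde\mu_kE)d^k+u_0g_0(x^k)+\sum_{i\in I}u_i\big(g_i(x^k)+G_i^kd^k\big)=0,\qquad u_0+\sigma_k\sum_{i\in I}\gamma_iu_i=1,\tag{3}$$
where $\tilde\mu_k=\mu_k+\sigma_kv_k$.

**Algorithm A** (Reference [1], with exact Hessians)

**Step 0** Fix $\mu_0>0$, $\alpha\in(0,1/2)$, $\beta,\eta\in(0,1)$ and $\theta=\eta^p$ with $p\ge0$. Put $k=0$.

**Step 1** Obtain $(z_k,d^k)$ from (2), and terminate if $z_k=0$. When $k=0$, put $\delta=\|d^0\|$.

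**Step 2** Let $\lambda_k$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ for which $x^k+\lambda d^k\in F$ and
$$f_0(x^k+\lambda d^k)\le f_0(x^k)+\alpha\lambda g_0(x^k)^Td^k.\tag{4}$$

**Step 3** When $\|d^k\|\le\eta\delta$, put $\mu_{k+1}=\theta\mu_k$ and $\delta=\|d^k\|$. In the other case keep $\mu_{k+1}=\mu_k$.

**Step 4** Put $x^{k+1}=x^k+\lambda_kd^k$, select $\sigma_{k+1}>0$, increase $k$ and return to Step 1.

**Remark** Reference [1] takes $p>0$. We also admit $p=0$, which freezes the perturbation and so keeps $G_0^k+\mu_kE$ uniformly positive definite.

Write $\Delta_k=f_0(x^k)-f^*$ and $a_k=-z_k$. The letters $c,C$ denote positive constants that may change from line to line. In Sections 1 and 2 they depend only on $L$ and the parameters of the algorithm. By Assumption 1, $\Delta_k$, $\|g_i(x^k)\|$ and $\|G_i^k\|$ are at most $C$. We drop the index $k$ when no confusion can arise.

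By the *relaxed subproblem* we mean (2) with its last constraint deleted and $\mu_k$ replaced by $\tilde\mu_k$.

**Lemma 1** Let Assumption 1 hold. Then $(z_k,d^k)$ solves the relaxed subproblem, and
$$a_k\ge(d^k)^T(G_0^k+\tilde\mu_kE)d^k.\tag{5}$$
If $\sigma_k\equiv\sigma$, then $v_k\le C$.

**Proof** The first claim follows from (3). The relaxed feasible set is convex and contains the origin. Hence $tz+\frac12t^2d^T(G_0+\tilde\mu E)d$ is minimized over $[0,1]$ at $t=1$, which gives (5). If $\sigma_k\equiv\sigma$ and $v_k>0$, then $\|d\|$ equals the fixed radius $r=\sqrt{2\bar c}\,\sigma^\tau$, and $\sigma v_kr^2\le a\le\|g_0\|r$. ∎

Thus, with constant tilting, all hypotheses of the global convergence theorem of [1] hold on our class.

## 2 Upper complexity bounds

In this section $\sigma_k$ may vary, subject to the boundedness conditions of [1].

**Assumption 2** For all $k$, $\sigma_k\le\bar\sigma$ and $v_k\le\bar v$.

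The constants may now depend on $\bar\sigma$ and $\bar v$. By Lemma 1, constant tilting implies Assumption 2.

**Lemma 2** Let Assumptions 1 and 2 hold, and let $\Delta_k>0$. Then
$$a_k\ge\frac{c\,\Delta_k^2}{\sqrt{\Delta_k}+\tilde\mu_k},\tag{6}$$
$$\Delta_k-\Delta_{k+1}\ge c\,a_k\min\Big\{1,\Big(\frac{\sigma_ka_k}{\|d^k\|^3}\Big)^{1/2}\Big\}.\tag{7}$$

**Proof** Let $x^*$ solve (1), and put $e=x^*-x$ and $B=-g_0^Te$. Then $\Delta\le B\le C$. For $t\in[0,1]$, convexity and Taylor's formula give
$$0\ge f_0(x+te)-f_0(x)\ge-tB+\tfrac12t^2e^TG_0e-Ct^3.$$
The choice $t=c\sqrt B\le1$ yields $e^TG_0e\le C\sqrt B$. Put $\bar e=e+cB(\hat x-x^*)$ with $c$ small. Then
$$g_0^T\bar e\le-B/2,\qquad f_i(x+\bar e)\le-cB\ \ (i\in I),\qquad \bar e^TG_0\bar e\le C\sqrt B.\tag{8}$$

For $t\in[0,1]$ and $i\in I$, the quadratic model of $f_i$ at $t\bar e$ is at most $f_i(x+t\bar e)+Ct^3\le-ctB+Ct^3$. So there is $c_1>0$ such that $(-c_1tB,\,t\bar e)$ is feasible for the relaxed subproblem whenever $0\le t\le c\sqrt B$. Therefore
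$$-a\le-c_1tB+Ct^2(\sqrt B+\tilde\mu).$$
Taking $t=cB/(\sqrt B+\tilde\mu)$ gives $a\ge cB^2/(\sqrt B+\tilde\mu)$. This expression increases with $B$, so (6) follows.

For $\lambda\in[0,1]$, Taylor's formula, (5) and the convexity of the quadratic models give
$$f_0(x+\lambda d)-f_0(x)-\alpha\lambda g_0^Td\le-(\tfrac12-\alpha)\lambda a+\tfrac L6\lambda^3\|d\|^3,$$
$$f_i(x+\lambda d)\le-\gamma_i\sigma_k\lambda a+\tfrac L6\lambda^3\|d\|^3,\qquad i\in I.$$
Thus $\lambda_k\ge c\min\{1,(\sigma_ka/\|d\|^3)^{1/2}\}$. By (4) the decrease is at least $\alpha\lambda_ka$, which proves (7). ∎

**Lemma 3** Let Assumption 1 hold and let $\sigma_k\equiv\sigma$. Then $\mu_k\ge c\Delta_k^p$ whenever $\Delta_k>0$.

**Proof** By (3) and Lemma 1,
$$c\le u_0+\sum_{i\in I}u_i\le C,\qquad \Big\|u_0g_0+\sum_{i\in I}u_ig_i\Big\|\le C\|d\|.$$
Complementarity and $|z|\le\|g_0\|\|d\|$ give $\sum_{i\in I}u_if_i(x)\ge-C\|d\|$. Using convexity and (8), we obtain
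$$-C\|d\|\le u_0g_0^T\bar e+\sum_{i\in I}u_i\big(f_i(x)+g_i^T\bar e\big)\le-cB.$$
So $\Delta_l\le C\|d^l\|$ at every iteration $l$.

Suppose that the test in Step 3 succeeded $j\ge1$ times before iteration $k$, most recently at iteration $l$. Then $\|d^l\|\le\eta^j\|d^0\|$, and hence $\Delta_k\le\Delta_l\le C\eta^j$. The bound $\Delta_k\le C\eta^j$ also holds when $j=0$. Since $\mu_k=\mu_0\eta^{jp}$, the lemma follows. ∎

**Theorem 1** Under Assumptions 1 and 2, Algorithm A reaches $\Delta_k\le\varepsilon$ within $O(\varepsilon^{-5/4})$ iterations. Under Assumption 1 with $\sigma_k\equiv\sigma$, it does so within $O(\varepsilon^{-\Phi(p)})$ iterations.

**Proof** By (6), the algorithm does not terminate while $\Delta_k>0$. Since $\tau>1$, the last constraint of (2) gives $\|d\|\le C\sigma_k\le C$.

*Case 1: $\tilde\mu\ge\sqrt\Delta$.* Here $a\ge c\Delta^2/\tilde\mu$ by (6), and $\sigma_ka/\|d\|^3\ge c\tilde\mu$ by (5). As $\tilde\mu\le C$, inequality (7) gives a decrease of at least $c\Delta^2$.

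*Case 2: $\tilde\mu<\sqrt\Delta$.* Here $a\ge c\Delta^{3/2}$, so the decrease is at least $c\min\{a,a^{3/2}\}\ge c\Delta^{9/4}$. If $\sigma_k\equiv\sigma$, we can also use $\|d\|^2\le a/\mu_k$ and Lemma 3 in (7). The decrease is then at least
$$c\min\{a,(a\mu_k)^{3/4}\}\ge c\min\{\Delta^{3/2},\Delta^{(9+6p)/8}\}.$$

Thus $\Delta_{k+1}\le\Delta_k-c\Delta_k^{1+s}$, with $s=5/4$ in general and $s=\Phi(p)$ for constant tilting. Convexity of $t\mapsto t^{-s}$ gives $\Delta_{k+1}^{-s}\ge\Delta_k^{-s}+cs$ as long as $\Delta_{k+1}>0$. Summing proves both bounds. ∎

**Remark** For comparison, replace every $G_i^k$ by $0$, and take $\theta=1$ and $\sigma_k\equiv\sigma$. The proofs of (5) and (6) still apply and give $a\ge\mu_0\|d\|^2$ and $a\ge c\Delta^2$. The linearization errors in Step 2 are at most $C\lambda^2\|d\|^2$, so $\lambda_k\ge c$. This first-order method therefore needs only $O(1/\varepsilon)$ iterations.

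## 3 Lower complexity bounds

We shall build a convex function whose Hessian at each point of a long path has rank one. This Hessian suppresses the useful component of the search direction, so that the line search makes little progress. It arises from smoothing the maximum of two convex functions that have equal values but different gradients at the points of the path.

Let $\varphi$ be the convolution of $|t|/2$ with a smooth even probability density that is supported in $[-1,1]$ and equals $1$ at $0$. Then $\varphi$ is convex, $|\varphi'|\le1/2$, $\varphi'(0)=0$ and $\varphi''(0)=1$. For $\rho>0$ define the smoothed maximum
$$P\vee_\rho Q=\frac{P+Q}2+\rho\,\varphi\Big(\frac{P-Q}\rho\Big).$$
It lies between $\max\{P,Q\}$ and $\max\{P,Q\}+\rho$, and it equals $\max\{P,Q\}$ where $|P-Q|\ge\rho$.

Let $[P]_j$ be the supremum of the absolute $j$th directional derivative of $P$ over all points and unit directions. By polarization, $\nabla^2P$ is Lipschitz with constant at most an absolute multiple of $[P]_3$.

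**Lemma 4** Let $P,Q$ be smooth and convex, with $[P-Q]_1\le\Gamma$ and $[P]_j,[Q]_j\le S_j$ for $j=2,3$. Then $P\vee_\rho Q$ is smooth and convex, and its gradient is at each point a convex combination of $\nabla P$ and $\nabla Q$. With $C$ depending only on $\varphi$,
$$[P\vee_\rho Q]_2\le S_2+C\frac{\Gamma^2}\rho,\qquad[P\vee_\rho Q]_3\le S_3+C\frac{\Gamma S_2}\rho+C\frac{\Gamma^3}{\rho^2}.$$

**Proof** The operation is jointly convex and nondecreasing in each argument. Restrict to a line and put $R=P-Q$. The $j$th derivative equals $(\frac12+\varphi')P^{(j)}+(\frac12-\varphi')Q^{(j)}$ plus a remainder. The remainders for $j=1,2,3$ are $0$, $\varphi''R'^2/\rho$ and $3\varphi''R'R''/\rho+\varphi'''R'^3/\rho^2$. ∎

Next we define the path. Fix $q\in(1/2,3/2]$, $\ell_0\in(0,1]$, $\bar\kappa\in(0,1/12]$ and $\bar b\ge0$. In the construction, $c$ and $C$ may depend on these numbers and on the parameters of the algorithm, while $C_0$ depends only on $q$ and $\bar b$. For $N=2^K$, $K\ge1$, put
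$$\xi=N^{-8/(6q+1)},\qquad\omega=\xi^{(2q+3)/4},\qquad\ell=\ell_0\xi^{(3-2q)/4},\qquad\nu=\frac{4q-2}{6q+1}\in\Big(0,\frac25\Big].$$
No constant will depend on $K$. Direct computation gives
$$\omega N^\nu=\omega^{3/2}N=\xi,\qquad\omega=N^{2\nu-2},\qquad\omega\ell=\ell_0\xi^{3/2},\qquad\ell/\omega=\ell_0\xi^{-q}.\tag{9}$$

A *block* is a set $D=\{j2^i,\dots,(j+1)2^i-1\}\subseteq\{0,\dots,N-1\}$. Let $\{e_D\}$ be an orthonormal basis of $R^{2N-1}$ indexed by the blocks. Let $\Pi_k$ consist of $\{k\}$ and the right halves of all blocks whose left half contains $k$. It is a partition of $\{k,\dots,N-1\}$.

Given $b_1,\dots,b_{N-1}\in[0,\bar b]$, define, for $0\le k<N$,
$$s_k=\frac1Z\sum_{D\ni k}|D|^{-\nu}e_D,\qquad w_k=Z\Big(\sum_{D\in\Pi_k}|D|^\nu e_D-b_ke_{\{k-1\}}\Big),\qquad Z^2=\sum_{i=0}^K4^{-\nu i},$$
where the term with $b_k$ is omitted for $k=0$. The $s_k$ are unit vectors with positive mutual inner products, and
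$$w_k^Ts_j=1\ \ (j\ge k),\qquad w_k^Ts_{k-1}=-b_k,\qquad w_k^Ts_j=0\ \ (j<k-1).\tag{10}$$
If $j,k\in D$, then $\Pi_j$ and $\Pi_k$ agree outside $D$. Each $\Pi_k$ has at most two blocks of any size, and $1\le Z\le C_0$. Hence
$$\|w_k\|\le C_0N^\nu,\qquad\|w_j-w_k\|\le C_0|D|^\nu\quad(j,k\in D).\tag{11}$$

For $1\le i\le K$ put
$$T_i=\ell_0\sqrt\omega\;2^{3\nu i/2+\nu\min\{i,K-i\}/8}.$$
Then $T_{i+1}\ge2^\nu T_i$, and $T_K=\ell$ by (9). An index $k\le N-2$ has *level* $i$ if the smallest block containing $k$ and $k+1$ has size $2^i$. For such $k$, let $t_k$ be the largest of $\ell,\ell\beta,\ell\beta^2,\dots$ not exceeding $T_i$. Thus $t_k\ge\beta T_i\ge\beta\ell_0\sqrt\omega$. Put $t_{N-1}=0$ and
$$y_k=\sum_{j<k}t_js_j,\qquad0\le k<N.$$

**Lemma 5** For $0\le k<N$, we have $\sum_{j<k}t_j\le C_0\ell_0\sqrt\omega\,k$ and $\|y_k\|\le C_0\ell_0$.

**Proof** At most $k2^{1-i}$ indices $j<k$ have level $i$, and $T_i\le\ell_0\sqrt\omega\,2^{2i/3}$. Summation over $i$ proves the first bound.

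The elements of a block $D$ other than the last have the same levels as $0,\dots,|D|-2$. So $\sum_{j\in D}t_j\le C_0\ell_0\sqrt\omega|D|+t_{\max D}$. An index is last in at most one block of each size. Therefore
$$\|y_k\|^2\le\sum_D|D|^{-2\nu}\Big(\sum_{j\in D}t_j\Big)^2\le C_0\ell_0^2\,\omega\sum_{i=0}^K2^{K-i}2^{(2-2\nu)i}+C_0\sum_{i=1}^K2^{K-i}T_i^2.$$
The first term is at most $C_0\ell_0^2\omega N^{2-2\nu}=C_0\ell_0^2$. For the second, (9) and $\nu\le2/5$ give
$$2^{K-i}T_i^2\le\ell_0^2\,2^{(1+\nu/4)(K-i)+3\nu i-(2-2\nu)K}\le\ell_0^2\,2^{-(K-i)/10},$$
whose sum is at most $C_0\ell_0^2$. ∎

For $\chi\in[2\bar\kappa,2/3]$ put $h_k=\chi\omega\sum_{j\ge k}t_j$. Then $h_{N-1}=0$, and by (9) and Lemma 5,
$$h_k\ge c\,\xi\,\frac{N-1-k}N,\qquad h_0-h_k\le C_0\ell_0\,\xi\,\frac kN.\tag{12}$$

**Lemma 6** For any $\kappa_0,\dots,\kappa_{N-1}\in[0,\bar\kappa]$, there is a convex $C^\infty$ function $h$ on $R^{2N-1}$ with $[h]_1\le C\xi$, $[h]_2\le C\sqrt\xi$, $[h]_3\le C$ and, for every $k$,
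$$h(y_k)=h_k,\qquad\nabla h(y_k)=-\omega(w_k+\kappa_ks_k),\qquad\nabla^2h(y_k)=\frac\omega\ell\,w_kw_k^T.\tag{13}$$

**Proof** Define two families of affine functions by
$$A_k^\pm(y)=h_k-\omega\big((1\pm\tfrac14)w_k+\kappa_ks_k\big)^T(y-y_k).$$
By (10),
$$h_j-A_k^\pm(y_j)\ge(\tfrac34-\chi)\,\omega\sum_{l=k}^{j-1}t_l\quad(j>k),\qquad h_j-A_k^\pm(y_j)\ge(\chi-\bar\kappa)\,\omega\sum_{l=j}^{k-1}t_l\quad(j<k).$$
Both factors in parentheses are at least $\bar\kappa$. If $j$ and $k$ lie in different halves of a block of size $2^i$, the sum includes an index of level $i$. In that case
$$h_j-A_k^\pm(y_j)\ge\bar\kappa\beta\omega T_i.\tag{14}$$

Put $\rho_i=\frac12\bar\kappa\beta(1-2^{-\nu})\omega T_i$, so that $\rho_1+\dots+\rho_i<\bar\kappa\beta\omega T_i$. For each sign set $A_{\{k\}}=A_k$. For a block $D$ of size $2^i$ with halves $D',D''$, set
$$A_D=A_{D'}\vee_{\rho_i}A_{D''}.$$
We claim that $A_D=A_j$ near $y_j$ for each $j\in D$. Let $j\in D'$, say. By induction $A_{D'}=A_j$ near $y_j$, while (14) gives
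$$A_{D''}(y_j)\le\max_{k\in D''}A_k(y_j)+\rho_1+\dots+\rho_{i-1}<h_j-\rho_i.$$
The claim follows.

We now bound the derivatives. By Lemma 4, $\nabla A_{D'}$ and $\nabla A_{D''}$ lie everywhere in the convex hull of $\{\nabla A_k:k\in D\}$. By (11) this hull has diameter at most $\Gamma_i=C\omega2^{\nu i}$, and
$$\Gamma_i^{3/2}/\rho_i=C\,2^{-\nu\min\{i,K-i\}/8}.\tag{15}$$
The numbers (15) have a sum bounded independently of $K$. Lemma 4 therefore gives first
$$[A_D]_2\le C\sum_{l\le i}\frac{\Gamma_l^2}{\rho_l}\le C\sum_{l\le i}\Gamma_l^{1/2}\le C\Gamma_i^{1/2},$$
and then
$$[A_D]_3\le C\sum_{l\le i}\Big(\frac{\Gamma_l^{3/2}}{\rho_l}+\frac{\Gamma_l^3}{\rho_l^2}\Big)\le C.$$

Let $A^\pm$ be the functions of the largest block. By (9) and (11), they satisfy $[A^\pm]_1\le C\xi$, $[A^\pm]_2\le C\sqrt\xi$ and $[A^\pm]_3\le C$. With $\rho=\omega\ell/4=\ell_0\xi^{3/2}/4$, define
$$h=(A^+\vee_\rho A^-)-\rho\varphi(0).$$
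Lemma 4 gives the stated bounds on $h$. Near $y_k$ we have $A^\pm=A_k^\pm$, so $A^+-A^-=-\frac\omega2w_k^T(y-y_k)$. Now (13) follows from $\varphi'(0)=0$ and $\varphi''(0)=1$. ∎

To bound level sets we use $V(y)=0\vee_1(\|y\|-3)$. This function is smooth, convex and nonnegative. It vanishes for $\|y\|\le2$ and is at least $\|y\|-3$. The numbers $[V]_1,[V]_2,[V]_3$ are bounded independently of the dimension.

For a given method, let $\mathrm{Iter}(\varepsilon)$ be the supremum, over all instances satisfying Assumption 1, of the first index $k$ with $\Delta_k\le\varepsilon$.

**Theorem 2** Fix any parameters of Algorithm A, with $\sigma_k\equiv\sigma$. For every sufficiently large $L$,
$$\mathrm{Iter}(\varepsilon)=\Theta\big(\varepsilon^{-\Phi(p)}\big)\qquad(\varepsilon\to0).$$
For $p>7/6$, the lower bound is attained in dimension $O(\varepsilon^{-\Phi(p)})$ by problems with a linear objective, one affine constraint and one convex $C^\infty$ constraint.

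**Proof** Theorem 1 gives the upper bound. For the lower bound there are two cases.

*Case 1: $p\le7/6$.* Take $n=1$, $f_0=4\varepsilon x$, $f_1=x^2-1$ and $x^0=0$, with $\varepsilon$ small. While $x^k\in[-1/2,0]$, the direction is $-4\varepsilon/\mu_0$, the unit step is accepted, and the test in Step 3 fails. Hence $\Delta_k\ge2\varepsilon$ for $k\le\mu_0/(8\varepsilon)$.

*Case 2: $p>7/6$.* Take $q=\min\{p,3/2\}$, $\bar\kappa=(1-\eta)/12$ and $\bar b=0$. Throughout, $K$ is sufficiently large.

*Choice of constants.* Let $r=\sqrt{2\bar c}\,\sigma^\tau$ and $\bar r=\min\{1,r/2,1/\mu_0\}$. Let $J$ be the largest integer with $\xi\eta^{-J-1}\le\bar r$. Then
$$\mu:=\mu_0\theta^{J-1}\le C_1\xi^q,\qquad C_1=\mu_0(\eta^3\bar r)^{-p}.$$
By Lemma 5 and (12), we can fix $\ell_0\le\bar r$, independently of $K$ and $\chi$, so that
$$\|y_k\|\le\bar r,\qquad h_0\le\xi,\qquad C_1\ell_0\le(1-\eta)\bar\kappa/2.$$
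Choose $\kappa\in[0,\bar\kappa]$ and $\chi$ with
$$\chi=(1-\eta)(\tfrac12+\kappa),\qquad(1-\eta)\,\kappa\,(1-\mu\chi\omega\ell)=\mu\ell/\omega.\tag{16}$$
This is possible by continuity. Indeed, the right side of the second equation is at most $C_1\ell_0$ by (9). Its left side is $0$ at $\kappa=0$ and at least $(1-\eta)\bar\kappa/2$ at $\kappa=\bar\kappa$. Since $\chi\in[2\bar\kappa,2/3]$, Lemma 6 with $\kappa_k\equiv\kappa$ supplies a function $h$.

Put
$$\bar y=y_{N-1},\qquad H=\frac{h_0}2,\qquad W=\frac{1-\eta}\eta,\qquad u^*=\frac{1-\mu WH}{1+1/\eta},\qquad M=\frac\mu{u^*}.$$
Then $c\xi\le H\le\xi$ and $u^*\in(0,1)$. Also $\omega\ell=o(\xi)$, and $M=o(\xi)$ because $q>1$.

*The problem.* Let $\hat h=\big((h-H)\vee_{H/2}0\big)+V$. This function is convex and at least $V$. It vanishes near $\bar y$, and it equals $h-H$ near every $y_k$ with $h_k>3H/2$. In the variables $x=(y,\zeta)\in R^{2N-1}\times R$, define
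$$\psi_1=W\big(\hat h(y)-\zeta\big),\qquad\psi_2=H-\zeta/\eta+M\bar y^Ty,$$
$$f_0=\zeta,\qquad f_i=\gamma_i\sigma\psi_i\ \ (i=1,2),\qquad x^0=(\bar y,\,H\eta^{-J-1}).$$

The point $x^0$ is feasible. By Lemmas 4 and 6, the first three derivatives of all the functions are bounded by $C$. On the level set we have $0\le V(y)\le\zeta\le1$, so $\|y\|\le4$. At $(\bar y,1)$ we have $\psi_1=-W$ and $\psi_2\le-1/2$. Thus Assumption 1 holds with $L$ independent of $K$.

The constraints indexed by $I$ in (2) now say that the quadratic models of $\psi_1,\psi_2$ are at most $z$. Write $d=(d_y,d_\zeta)$. By (3), a feasible pair $(z,d)$ with $z=d_\zeta$ solves (2) if, for some active index $i$ and some $u\in[0,1]$,
$$\mu_kd+(1-u)(0,1)+u\big(\nabla\psi_i(x^k)+\nabla^2\psi_i(x^k)d\big)=0.\tag{17}$$
All directions below have norm at most $2\bar r\le r$. Test (4) always holds for them, since $f_0$ is linear. We follow the run through three stages.

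*Stage 1: the perturbation is reduced.* Let $\zeta_j=H\eta^{j-J-1}$. We show that $x^j=(\bar y,\zeta_j)$ for $0\le j\le J$. For $j<J$ take $d=(0,-(1-\eta)\zeta_j)$ and $z=d_\zeta$. The model of $\psi_1$ equals $-W\eta\zeta_j=z$, and
$$\psi_2(x^j+d)-z=H-\zeta_{j+1}+M\|\bar y\|^2\le H-H/\eta+M<0.$$
Equation (17) holds with $i=1$ and $u=\eta(1+\mu_jd_\zeta)$, which lies in $[0,1]$ because $\zeta_j\le1/\mu_0$. The unit step is feasible, so $x^{j+1}=(\bar y,\zeta_{j+1})$.

Successive directions have length ratio $\eta$. So the test in Step 3 fails for $j=0$ and succeeds for $j=1,\dots,J-1$. At the start of iteration $J$ we therefore have $\mu_J=\mu$ and $\delta\le C\xi$.

*Stage 2: one step reaches the start of the path.* At $x^J=(\bar y,H/\eta)$ take $d=(-\bar y,-WH)$. Both models equal $z=-WH$, and (17) holds with $i=2$ and $u=u^*$. The unit step leads to $(y_0,H)$, where $\psi_1=0$ and $\psi_2<0$, so it is accepted. Moreover
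$$\|d\|\ge\|\bar y\|\ge t_0\ge c\sqrt\omega\ge c\,\xi^{3/4}>\delta,$$
so $\mu$ and $\delta$ do not change.

*Stage 3: the path is followed.* Let $\bar k$ be the largest index with $h_0-h_{\bar k}\le(1-\eta)H/2$. By (12), $\bar k\ge cN$. For $k\le\bar k$,
$$h_k-H\ge(1+\eta)H/2,\tag{18}$$
and in particular $\hat h=h-H$ near $y_k$. We show that $x^{J+1+k}=(y_k,h_k-H)$ for these $k$.

Suppose that the current iterate $x$ has this form, with $k<\bar k$. Take $d=(\ell s_k,-\chi\omega\ell)$ and $z=d_\zeta$. By (10), (13) and (16), the model of $\psi_1$ at $d$ has the value
$$W\omega\ell\big(-(1+\kappa)+\tfrac12+\chi\big)=-\chi\omega\ell=z$$
and the gradient $-W(\omega\kappa s_k,1)$. By (16), equation (17) holds with $i=1$ and $u=\eta(1-\mu\chi\omega\ell)$. On the segment from $x$ to $x+d$, (18) gives
$$\psi_2\le-WH/2+o(\xi)<z.$$
So $(z,d)$ solves (2).

The convex function $\lambda\mapsto\psi_1(x+\lambda d)$ vanishes at $0$ and at $t_k/\ell$. Its derivative at $0$ is $W\omega\ell(\chi-1-\kappa)<0$. It is therefore positive for $\lambda>t_k/\ell$. Since $t_k/\ell\in\{1,\beta,\beta^2,\dots\}$, Step 2 selects exactly this value, and the next iterate is $(y_{k+1},h_{k+1}-H)$. Finally $\|d\|\ge\ell\ge\ell_0\sqrt\xi>\delta$, so $\mu$ and $\delta$ again do not change. This completes the induction.

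*The remaining error.* The point $(\bar y,\eta(H+M))$ is feasible. By (18),
$$\Delta_{J+1+\bar k}\ge(1-\eta)H/2-\eta M\ge c_2\xi$$
with $c_2>0$ independent of $K$. For small $\varepsilon$, take the largest $K$ with $c_2\xi>\varepsilon$. Then $N=\Theta(\varepsilon^{-(6q+1)/8})$, and more than $\bar k\ge cN$ iterations are needed. Since $(6q+1)/8=\Phi(p)$, the proof is complete. ∎

**Remark** Theorem 2 shows that the exponent $5/4$ in the first part of Theorem 1 cannot be lowered under its assumptions. It does not determine the complexity in a fixed dimension, or for a particular rule with $\sigma_k\to0$. It is also consistent with the superlinear convergence theorem of [1], which is asymptotic and assumes uniformly positive definite objective Hessians.

Lemma 6 also settles the complexity of an unconstrained method in which the perturbation is tied to the gradient.

**Theorem 3** Let $m=0$, $\mu_0>0$ and $2/3\le q\le3/2$. Consider the iteration
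$$x^{k+1}=x^k+\lambda_kd^k,\qquad d^k=-\big(\nabla^2f_0(x^k)+\mu_0\|g_0(x^k)\|^qE\big)^{-1}g_0(x^k),$$
stopped if $g_0(x^k)=0$. The step size is chosen either always by Step 2 or always by exact minimization over $\lambda\ge0$. For every sufficiently large $L$, on the class given by Assumption 1(i),(ii),
$$\mathrm{Iter}(\varepsilon)=\Theta\big(\varepsilon^{-(6q+1)/8}\big).$$

**Proof** *Upper bound.* Put $\tilde\mu=\mu_0\|g_0\|^q$ and $a=-g_0^Td$. The pair $(-a,d)$ solves the relaxed subproblem with $I=\emptyset$. The proofs of (5)–(7) thus apply with $\sigma_k=1$, and exact minimization decreases $f_0$ at least as much as Step 2.

If $\tilde\mu\le\sqrt\Delta$, then (6) gives $a\ge c\Delta^{3/2}$. Otherwise $\|g_0\|\ge c\Delta^{1/(2q)}\ge c\Delta^{3/4}$, and again
$$a\ge\frac{\|g_0\|^2}{\|G_0\|+\tilde\mu}\ge c\Delta^{3/2}.$$
Convexity gives $\Delta\le C\|g_0\|$, so $\tilde\mu\ge c\Delta^q$. By (5) and (7), the decrease is at least
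$$c\min\{a,(a\tilde\mu)^{3/4}\}\ge c\Delta^{(9+6q)/8}.$$
We conclude as in Theorem 1.

*Lower bound.* Take $\bar\kappa=1/12$, $\chi=2/3$ and $\bar b=1/(1-\beta)$. Put $b_k=\bar b$ for Step 2, and $b_k=\kappa_ks_k^Ts_{k-1}$ for exact minimization. Consider the equation
$$\kappa_k=\frac\ell\omega\,\mu_0\,\|\omega(w_k+\kappa_ks_k)\|^q.$$
Its right side is continuous in $\kappa_k\in[0,\bar\kappa]$ and involves no other $\kappa_j$. By (9)–(11), it is positive and at most $\mu_0(C_0+1)^q\ell_0$. Fix $\ell_0$ so small that this bound is at most $\bar\kappa$ and all $\|y_k\|\le1$. Then the equation has a solution $\kappa_k\in(0,\bar\kappa]$ for each $k$.

Let $f_0=h+V$, with $h$ from Lemma 6, and let $x^0=y_0=0$. Since $f_0(y)\ge h_0+(1-C\xi)\|y\|-3$, Assumption 1(i),(ii) holds with $L$ independent of $K$ for large $K$. At $y_k$ the perturbation equals $\omega\kappa_k/\ell$. By (10) and (13) the direction there is $\ell s_k$, and for $k\le N-2$,
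$$g_0(y_{k+1})^Ts_k=\omega\big(b_{k+1}-\kappa_{k+1}s_{k+1}^Ts_k\big).\tag{19}$$

For exact minimization, (19) vanishes. The second derivative along $s_k$ at $y_{k+1}$ is $\omega b_{k+1}^2/\ell>0$, so $y_{k+1}$ is the unique minimizer on the ray.

For Step 2, the value $\lambda=t_k/\ell$ satisfies (4), because $\chi\ge\alpha(1+\kappa_k)$. The slope (19) is at least $\omega\beta/(1-\beta)$. For $t\ge t_k/\beta$, convexity then gives
$$f_0(y_k+ts_k)\ge h_{k+1}+\omega t_k>h_k,$$
so every larger trial step is rejected.

In both cases $x^k=y_k$ for $k<N$. Since $f^*\le h_{N-1}=0$, (12) gives $\Delta_k\ge c\xi$ for $k<N/2$. Choosing $K$ as in Theorem 2 finishes the proof. ∎
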